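# Bounding the Diffusion of Contributive Responsibility in Multiagent Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent anticipates responsibility for an outcome if some completion of its plan makes it responsible. We ask how many agents can anticipate responsibility if at most $d$ ever bear it together. We study contributive responsibility in the planning model of Parker, Grandi and Lorini, with a known initial state and a fixed horizon that gives each agent $q\ge2$ plans. We prove that the answer is at most $q^{d-1}$. Thus, if $n$ agents can anticipate responsibility, some execution makes at least $1+\log_q n$ of them responsible. For fixed $q$ and growing $d$, the maximum is $(q-1+o(1))q^{d-2}$. If the limit $d$ applies to both the outcome and its negation, the maximum is $(q-2+o(1))q^{d-2}$ for fixed $q\ge3$, and drops to $\Theta(2^d/d)$ for $q=2$.

## 1 Introduction

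Parker, Grandi and Lorini [11] distinguish two ways of applying responsibility to a team of planning agents. Responsibility is *attributed* once a joint plan has been executed. It is *anticipated* by an agent who has chosen a plan and considers what the others might do. Their contributive responsibility leaves no gaps: whenever an avoidable outcome occurs, somebody bears it. However, it may fall on so many agents that it is of little use for deciding whom to sanction or inspect. This is known as diffusion of responsibility.

A designer might hope for a domain in which every member of a large team has reason to anticipate responsibility, while each actual failure is attributed to only a few. We ask how far this is possible. *If at most $d$ agents bear responsibility in any one execution, how many can anticipate it?*

We fix a horizon, so that each agent has $q\ge2$ plans, and assume until Section 5.3 that the initial state is known. We show that at most $q^{d-1}$ agents can anticipate responsibility. Together with a simple delegation scheme, this determines the least possible diffusion to within one agent, for every team size. Our main theorem is that, for fixed $q$, delegation is asymptotically optimal, including its leading constant.

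We also consider a designer who wants to keep both blame and credit concentrated. For fixed $q\ge3$ this reduces the largest possible team by a constant factor, which we determine. With binary choices it reduces it by a factor of order $d$.

Section 2 discusses earlier work and Section 3 recalls the model. Section 4 defines diffusion and gives the constructions, Section 5 states the upper bounds, and Section 6 lists what remains open. Full proofs are in the appendix.

## 2 Related Work

Our definitions of attribution and anticipation come from Parker et al. [11], who adapt contributive responsibility from Braham and van Hees [1]. They prove that a plan anticipates contributive responsibility exactly when it anticipates passive responsibility. They do not compare the numbers of agents who anticipate and who bear responsibility. Later work by De Giacomo et al. [4] concerns the complexity of attribution and anticipation for strategies.

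The closest question in the responsibility literature is that of Naumov and Tao [9]. They show that a sequential mechanism in which no two agents are counterfactually responsible together is an elected dictatorship. Jiang and Naumov [7] also study diffusion in sequential mechanisms, and Mohsen and Naumov [8] study the opposite requirement that at least a given number of agents be responsible. Our agents choose concurrently, we allow any limit $d$, and contributive responsibility also counts agents who help to elect a dictator.

In explainable AI, a feature is *relevant* to a decision if it lies in a minimal sufficient reason, or equivalently in a minimal contrastive explanation [5, 6]. Capdevielle and Cifuentes [2] call a feature *useful* if the classifier depends on it, and study how to compute both notions. They correspond to bearing and being able to anticipate contributive responsibility. Our theorems therefore also bound the number of useful features of a two-class classifier by the number of relevant features per decision.

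The strongest earlier bounds that we know to apply concern Boolean functions of degree $d$. An outcome of diffusion at most $d$ has degree at most $d$ (Section 4.1). Following Nisan and Szegedy [10] and Chiarelli, Hatami and Saks [3], Wellens [14] showed that such a function depends on at most $4.394\cdot2^d$ binary variables. For $q\ge3$, Valyuzhenich [13] obtained $\frac{2q(q^2+4q+1)}{(q-1)^4}q^d$, with improvements for small $q$ such as $2.854\cdot3^d$. These results give the order $O(q^d)$ for our problem. No bound in terms of degree can give our constants or the order $2^d/d$, since degree $d$ allows $(q^d-1)/(q-1)$ variables.

We borrow three devices. Weighting variables exponentially comes from [3]. Repeatedly deleting private elements from minimal covers is a method of Tuza [12]. Our constructions are variants of the standard address function.

## 3 Model

### 3.1 Plans and Outcomes

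A planning domain in [11] has finite sets $\mathit{Agt}$ of agents and $\mathit{Act}$ of actions, a deterministic action theory and an initial state. Outcomes are $\mathrm{LTL}_f$ formulas. We fix a horizon $k$, and all plans have this length. Each agent chooses from $\Sigma=\mathit{Act}^k$, and we write $q=|\Sigma|\ge2$.

Responsibility for an outcome $\omega$ depends only on the set $F\subseteq\Sigma^{\mathit{Agt}}$ of joint plans whose history satisfies $\omega$. We call $F$ an *instance*, and write $\overline F$ for the instance of $\neg\omega$. Every set of joint plans is an instance, because formulas may use the atoms $do(i,a)$ and the next operator.

A *partial plan* $P$ assigns plans to a coalition $\operatorname{dom}P$, whose size we write as $|P|$. We write $[P]$ for the set of joint plans extending $P$. Two partial plans are *compatible* if they agree on their common agents. For a joint plan $x$ and a coalition $S$, let $x[S]$ be the set of joint plans that agree with $x$ outside $S$.

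### 3.2 Attribution and Anticipation

Let $x\in F$. A coalition $J$ is *sufficient* at $x$ if every joint plan agreeing with $x$ on $J$ lies in $F$. A coalition $S$ is a *repair* at $x$ if $x[S]\not\subseteq F$.

**Definition 1 (Responsibility [11]).** Agent $i$ bears *passive responsibility* at $x\in F$ if $\{i\}$ is a repair. It bears *contributive responsibility* if some $J\ni i$ is sufficient and $J\setminus\{i\}$ is not. It *anticipates* either form in a plan $\pi\in\Sigma$ if it bears that form at some $x$ with $x_i=\pi$.

From now on, "responsible" means contributively responsible. We write $R(x)$ for the set of responsible agents, with $R(x)=\emptyset$ for $x\notin F$.

**Example 1 (A Loading Bay).** Three dispatchers each raise or lower a flag. If an even number are raised, the bay stays closed. Each of the four odd patterns admits a different one of four drivers. Every driver chooses whether to speed, and a crash occurs if the admitted driver speeds.

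All seven agents can anticipate responsibility for a crash. In any particular crash exactly four are responsible, namely the dispatchers and the admitted driver.

## 4 Formalising Diffusion

### 4.1 Exposed Agents

**Definition 2 (Exposure and Diffusion).** An agent is *exposed* if it anticipates contributive responsibility in at least one of its plans. We write $V=\bigcup_xR(x)$ for the set of exposed agents. The *diffusion* of $F$ is $\max_x|R(x)|$. Its *two-sided diffusion* is the larger of the diffusions of $F$ and $\overline F$.

An agent is exposed exactly when changing its plan alone can change the outcome (Lemma 1). So the same agents are exposed for $\omega$ and $\neg\omega$, and using passive responsibility in the definition of exposure would make no difference.

**Definition 3.** $N_1(d,q)$ is the largest number of exposed agents in an instance with $q$ plans per agent and diffusion at most $d$. $N_2(d,q)$ is the corresponding number for two-sided diffusion.

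It matters that diffusion counts contributive responsibility. Suppose $\omega$ occurs when at least two of $n\ge2$ agents press a button. All $n$ are exposed, although at most two are ever passively responsible together.

A *cause* is a minimal partial plan $P$ with $[P]\subseteq F$. Expand $1_F=1-\prod_P(1-1_{[P]})$, where $P$ ranges over causes. Each non-zero term depends only on agents who are responsible together. This is why the degree of $1_F$ is at most the diffusion of $F$.

### 4.2 Keeping Diffusion Low

Example 1 generalises to the following *delegation scheme*. Identify $\Sigma$ with $\mathbb Z_q$ and take $d-1$ electors. If their plans sum to $0$, then $\omega$ is false. Every other choice of the electors appoints its own delegate, and $\omega$ holds if and only if that delegate plays $0$. In the two-sided version, sum $1$ appoints nobody and makes $\omega$ true.

**Proposition 1.** *For $d,q\ge2$ and $b\in\{1,2\}$, we have $N_b(d,q)\ge(q-b)q^{d-2}+d-1$.*

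The choices that appoint nobody are needed. Without them, the delegates could guarantee $\omega$ by all playing $0$, and every one of them would then be responsible.

For $q=2$ the two-sided scheme has no delegates. An error-correcting code does much better.

**Proposition 2.** *For $d\ge2$, we have $N_2(d,2)\ge2^{d-2}/d$.*

Even for one-sided diffusion, delegation is not always exactly optimal.

**Proposition 3.** *For even $q\ge4$ and $d\ge4$, we have $N_1(d,q)\ge(q-1)q^{d-2}+(q/2)^{d-3}+d-2$.*

## 5 Bounding Diffusion

### 5.1 Bounds for Every Instance

For an exposed agent $i$, let $d_i=\max\{|R(x)|:i\in R(x)\}$. This is the size of the largest responsible group that includes $i$.

**Theorem 1.** *Every instance with $q$ plans per agent satisfies*
$$\sum_{i\in V}q^{-d_i}\le\frac1q .$$
*In particular, $N_1(d,q)\le q^{d-1}$.*

With Proposition 1 this gives $N_1(2,q)=q$ and $N_1(3,2)=4$. It also shows that no instance with seven exposed agents and binary choices has lower diffusion than Example 1. In general, the two results combine as follows.

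**Corollary 1.** *For $n,q\ge2$, the least diffusion of an instance with $q$ plans per agent and at least $n$ exposed agents lies between*
$$1+\lceil\log_q n\rceil\qquad\text{and}\qquad 2+\Big\lceil\log_q\frac n{q-1}\Big\rceil .$$
*These bounds differ by at most one.*

In the delegation scheme, all but one of the responsible agents belong to a small fixed group. A weaker form of this holds in every instance.

**Theorem 2.** *If $F$ has diffusion at most $d$, then for every integer $t\ge1$ there is a set $H$ of at most $q^{d-t}$ agents such that $|R(x)\setminus H|<2t$ for all $x$.*

### 5.2 Asymptotically Sharp Bounds

**Theorem 3.** *Fix $q\ge2$ and $b\in\{1,2\}$. As $d\to\infty$,*
$$N_b(d,q)=(q-b+o(1))\,q^{d-2}.$$

The proof treats a set given by Theorem 2 as the electors and applies Theorem 1 after each of their choices. It then shows that a fraction $b/q-o(1)$ of those choices can be left out of the count.

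For $b=q=2$, Theorem 3 only gives $o(2^d)$. The next result gives the order of magnitude.

**Theorem 4.** *As $d\to\infty$,*
$$\frac14\cdot\frac{2^d}{d}\le N_2(d,2)\le(2+o(1))\frac{2^d}{d}.$$

Thus, with binary choices and at least $n$ exposed agents, the least diffusion is $\log_2n+O(1)$, while the least two-sided diffusion is $\log_2n+\log_2\log_2n+O(1)$.

### 5.3 Partial Information

In the full model of [11], each agent has a set of initial states that it considers possible, and anticipation may be witnessed from any of them.

**Corollary 2.** *Suppose that the agents together consider $m$ initial states possible, and that the diffusion from each is at most $d$. Then at most $mN_1(d,q)$ agents can anticipate responsibility, and this bound is attained.*

*Proof.* Each such agent is exposed from one of the $m$ states. For equality, let everyone consider the states $\{p_1\},\dots,\{p_m\}$ possible. Take optimal outcomes $\omega_1,\dots,\omega_m$ for disjoint teams, written using only $do$ atoms, and let $\omega=\bigvee_j(p_j\wedge\omega_j)$. ∎

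## 6 Conclusions and Future Work

For a fixed horizon and a known initial state, we have determined to within one agent how far contributive responsibility must spread when $n$ agents can anticipate it. For fixed $q$ we have also found the asymptotically largest team with a given diffusion.

We have not determined $N_1(d,q)$ exactly. Proposition 3 shows that the lower-order term can be exponential in $d$, but we know of nothing better than $2^{d-2}+d-1$ when $q=2$. The constant in Theorem 4 is also open. Finally, it would be useful to know how the bounds change when agents can rule out some plans of their teammates.

## A Supplementary Material

Throughout, $\mu$ is the uniform probability measure on the product space under discussion. A *line in direction $i$* is a set of the form $x[\{i\}]$.

### A.1 Model

The following facts are standard (compare [6, 11]).

**Lemma 1.**

(a) *For $x\in F$, the set $R(x)$ is the union of the domains of the causes contained in $x$. It is also the union of the minimal repairs at $x$.*

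(b) *Let $x\in F$. If $T$ is not a repair at $x$ but $T\cup Y$ is, then every $x'\in x[T]$ lies in $F$ and has $R(x')\cap Y\ne\emptyset$.*

(c) *Agent $i$ is exposed if and only if two joint plans differing only at $i$ have different outcomes.*

(d) *If $J$ is sufficient at $x\in F$ and all its members are passively responsible, then $R(x)=J$.*

*Proof.* (a) Sufficient coalitions and repairs are both closed under supersets. In such a family, $i$ lies in a minimal member exactly when deleting $i$ from some member gives a non-member. For sufficient coalitions this is Definition 1. Since $S$ is a repair exactly when its complement is not sufficient, the condition for repairs is equivalent.

(b) We have $x'[T]=x[T]\subseteq F$ and $x'[T\cup Y]=x[T\cup Y]\not\subseteq F$. A minimal repair at $x'$ inside $T\cup Y$ must therefore meet $Y$.

(c) Let $S\ni i$ be a minimal repair at $x$ and let $w\in x[S]\setminus F$. Resetting $w_i$ to $x_i$ gives a point of $x[S\setminus\{i\}]\subseteq F$. Conversely, given two such joint plans, $\{i\}$ is a minimal repair at the one in $F$.

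(d) Every sufficient coalition contains every passively responsible agent. So $J$ is the only minimal sufficient coalition. ∎

### A.2 Formalising Diffusion

*Proof of Proposition 1.* The scheme has $(q-b)q^{d-2}$ delegates and $d-1$ electors, all exposed. The electors together with the appointed delegate, if there is one, determine the outcome. If $\omega$ holds, each elector can prevent it by making the sum $0$. In the two-sided version each elector can also force $\omega$ by making the sum $1$. An appointed delegate can always reverse the outcome. By Lemma 1(d), at most $d$ agents are responsible for $\omega$, and likewise for $\neg\omega$ when $b=2$. ∎

*Proof of Proposition 2.* A shortened Hamming code of length $d-1$ has pairwise distances at least $3$ and at least $2^{d-1-\lceil\log_2d\rceil}\ge2^{d-2}/d$ words. Take $d-1$ electors and one delegate for each codeword. If the electors play a codeword, its delegate decides the outcome. Otherwise $\omega$ holds if and only if their word has odd parity. Every delegate is exposed.

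Suppose that the electors play $a$ and that the delegate of $c$ is responsible for the outcome that occurs. Let $S$ be a minimal repair for that outcome containing this delegate. Flipping all plans in $S$ reverses the outcome, and flipping a proper subset does not. In particular the delegate matters after $S$ is flipped, so the electors then play $c$.

If $a$ has distance at least $2$ from $c$, consider the words at distances $1$ and $2$ from $c$ on a shortest path to $a$. Both are reached by flipping only electors in $S$. Neither is a codeword and their parities differ, so one of them reverses the outcome, a contradiction.

Hence $c$ is within distance $1$ of $a$. At most one codeword has this property, so at most $d$ agents are responsible. ∎

*Proof of Proposition 3.* Let $r=q/2$ and $h=d-2$, and identify $\Sigma$ with $\mathbb Z_r\times\mathbb Z_2$. There are $h$ electors, who play $(u_i,v_i)$.

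- Each choice of the electors with $\sum u_i\ne0$ passes the decision to its own copy of the one-sided delegation scheme with $d=2$. Each copy has $q$ agents.
- Each vector $u$ with $\sum u_i=0$ appoints its own deputy. If $\sum v_i$ plus the deputy's second coordinate is even, then $\omega$ is false. Otherwise the plans of the electors and the deputy appoint their own delegate, who decides.

All agents are exposed, and their number is
$$h+(1-1/r)q^{h+1}+r^{h-1}+q^h=(q-1)q^h+r^{h-1}+h.$$

When $\omega$ holds, the electors and the two further agents consulted are sufficient. Each of those two can prevent $\omega$ alone. So can each elector, by choosing $u_i$ to make the first sum zero and then $v_i$ to make the resulting parity even. Lemma 1(d) gives diffusion $d$. ∎

### A.3 Bounding Diffusion

#### A.3.1 Preliminary Results

The *record* of $x\in F$ is its restriction to $R(x)$. By Lemma 1(a), this is the union of the causes contained in $x$. A *cell* is a record that is not properly contained in another record. Every record extends to a cell.

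**Lemma 2.** *Let $C$ be a cell. All $x\in[C]$ lie in $F$, have record $C$ and have the same repairs. Distinct cells are incompatible.*

*Proof.* Since $C$ is a union of one or more causes, every $x\in[C]$ lies in $F$ and has a record containing $C$. By maximality its record is $C$. The causes contained in $x$ are therefore exactly those contained in $C$, and a coalition is a repair exactly when it meets the domain of each of them. Finally, a common extension of two cells would have both as its record. ∎

We may therefore speak of the repairs of a cell.

**Lemma 3.** *Let $I$ be a linearly ordered finite set and $\mathcal B$ a family of non-empty partial plans on $I$. Call a line in $\Sigma^I$ leading if, for some $B\in\mathcal B$, it meets $[B]$ and its direction is the first agent of $\operatorname{dom}B$. Then $\Sigma^I$ can be partitioned into leading lines and single points outside $\bigcup_B[B]$.*

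*Proof.* Let $i_B$ be the first agent of $\operatorname{dom}B$, and let $B^-$ be $B$ with that agent deleted. Let $\iota(x)$ be the last agent of the form $i_B$ with $x\in[B^-]$, if there is one.

Suppose $\iota(x)=i$. Whenever $i_B\ge i$, membership in $[B^-]$ does not depend on coordinate $i$. Hence $\iota=i$ on the whole line $x[\{i\}]$, and this line is leading. These lines partition the points where $\iota$ is defined. The other points lie in no $[B]$. ∎

The next lemma is the main step towards Theorem 1. Incompatibility alone would give the bound $1$.

**Lemma 4.** *Let $C_1,\dots,C_m$ be distinct cells, with $m\ge2$. For each $j$, let $Y_j\subseteq\operatorname{dom}C_j$ be non-empty and disjoint from $\operatorname{dom}C_l$ for all $l\ne j$. Then*
$$\sum_jq^{-(|C_j|-|Y_j|)}\le1-\frac1q .$$

*Proof.* Let $X'$ be the set of joint plans in which, for every $j$, the agents of $Y_j$ follow $C_j$. Identify $X'$ with $\Sigma^I$, where $I=\mathit{Agt}\setminus\bigcup_jY_j$. Repairs and responsibility still refer to the original instance.

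Let $B_j$ be $C_j$ with $Y_j$ deleted. Within $X'$ we have $[B_j]=[C_j]\cap X'$. These sets are non-empty and disjoint, so no $B_j$ is the empty partial plan. We must bound $\sum_j\mu([B_j])$.

Call $T\subseteq\operatorname{dom}B_j$ *admissible for $j$* if $T$ is not a repair of $C_j$ but $T\cup Y_j$ is. Such a set has the following property.

> $(*)$ If $x\in[B_j]$ and $x'\in x[T]$, then $x'\in F$, the set $R(x')$ meets $Y_j$, and no $Y_l$ with $l\ne j$ is a repair at $x'$.

The first two assertions are Lemma 1(b). For the third, every point of $x'[Y_l]$ lies in $\tilde x[T]$ for some $\tilde x\in x[Y_l]$. This $\tilde x$ extends $C_j$, so $\tilde x[T]\subseteq F$ by Lemma 2.

Call $j$ *direct* if $Y_j$ is a repair of $C_j$, and in that case put $T_j=\emptyset$. Otherwise take a minimal repair $S$ of $C_j$ that meets $Y_j$, and put $T_j=S\setminus Y_j$. In both cases $T_j$ is admissible. Define
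$$Q_j=\Big\{x'\in\bigcup_{x\in[B_j]}x[T_j]\;:\;Y_j\text{ is a repair at }x'\Big\},\qquad Z_j=[B_j]\cup Q_j .$$

The sets $x[T_j]$ in this union are disjoint. Each contains a point of $Q_j$, because $T_j\cup Y_j$ is a repair. Hence $\mu(Q_j)\ge\mu([B_j])$. If $j$ is direct then $Q_j=[B_j]$, and otherwise these two sets are disjoint.

Let $T$ be admissible for $j$, let $x\in[B_j]$ and let $l\ne j$. By $(*)$, the set $x[T]$ misses $Q_l$. It also misses $[B_l]$, where the responsible set $\operatorname{dom}C_l$ is disjoint from $Y_j$. So $x[T]$ misses $Z_l$. Taking $T=T_j$ shows that the $Z_j$ are disjoint subsets of $F$.

Define $\psi$ on $X'$ to be $1$ on $Z_j$ for direct $j$, to be $1/2$ on the other $Z_j$, and to be $0$ elsewhere. Then $\mathbb E\psi\ge\sum_j\mu([B_j])$.

Apply Lemma 3, with any order, to the $B_j$ with $j$ direct. At the single points, $\psi\le1/2\le1-1/q$. A leading line has the form $x[\{i\}]$, with $j$ direct, $x\in[B_j]$ and $i\in\operatorname{dom}B_j$. There are two cases.

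- If $\{i\}$ is a repair of $C_j$, the line contains a point outside $F$.
- Otherwise $\{i\}$ is admissible for $j$. The line then misses every $Z_l$ with $l\ne j$, and meets $Z_j=[B_j]$ only at $x$.

In both cases $\psi$ vanishes somewhere on the line, so its average there is at most $1-1/q$. Hence $\mathbb E\psi\le1-1/q$. ∎

**Lemma 5.** *Let $\mathcal C$ be a family of $m$ pairwise incompatible partial plans, and let $U$ be the union of their domains. Give each $i\in U$ a weight $q^{-a_i}$, where $a_i\ge|C|$ whenever $C\in\mathcal C$ and $i\in\operatorname{dom}C$.*

(a) *The total weight is at most $1/(q-1)$.*

(b) *If the members of $\mathcal C$ are cells of one instance, then for every integer $t\ge0$ we can remove at most $tm$ agents from $U$ so that the remaining weight is at most $q^{-t-1}$.*

*Proof.* Put $\mathcal C_0=\mathcal C$ and $U_0=U$. While $U_{u-1}\ne\emptyset$, perform round $u$ as follows. Choose a minimal subfamily $\mathcal C_u\subseteq\mathcal C_{u-1}$ whose domains cover $U_{u-1}$. By minimality, each $C\in\mathcal C_u$ has an agent $y_u(C)\in U_{u-1}\cap\operatorname{dom}C$ that lies in no other domain of $\mathcal C_u$. Remove these agents to obtain $U_u$.

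The weight removed in round $u$ is at most $q^{-u}\sigma_u$, where
$$\sigma_u=\sum_{C\in\mathcal C_u}q^{-(|C|-u)} .$$
For $C\in\mathcal C_u$, the $u$ distinct agents $y_1(C),\dots,y_u(C)$ lie in no other domain of $\mathcal C_u$. Deleting them leaves the partial plans pairwise incompatible, so $\sigma_u\le1$. Summing over $u$ proves (a).

For (b), we claim that $\sigma_u\le1-1/q$ unless $u$ is the last round. If $|\mathcal C_u|\ge2$, this is Lemma 4. If $\mathcal C_u=\{C\}$ and $U_u\ne\emptyset$, then $|C|>u$, so $\sigma_u\le1/q\le1-1/q$.

Round $u$ therefore removes weight at most $q^{-u}-q^{-u-1}$, or at most $q^{-u}$ if it is the last. The weight left after the first $t$ rounds telescopes to at most $q^{-t-1}$. Those rounds remove at most $tm$ agents. ∎

#### A.3.2 Bounds for Every Instance

*Proof of Theorem 1.* Apply Lemma 5(b) to the family of all cells, with $a_i=d_i$ and $t=0$. ∎

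*Proof of Theorem 2.* Start with $H=\emptyset$. While some cell has at least $2t$ agents outside $H$, add its domain to $H$. At the end every cell, and hence every record, has fewer than $2t$ agents outside $H$.

If $m$ cells were used, then $|H|\ge2tm$. Lemma 5(b), applied to these cells with $a_i=d$, gives $|H|\le tm+q^{d-t-1}$. Hence $|H|\le2q^{d-t-1}\le q^{d-t}$. ∎

#### A.3.3 Asymptotically Sharp Bounds

In both remaining proofs we delete the agents who are not exposed. By Lemma 1(c), this does not affect who is responsible. We then split $V$ into a set $H$ and a set $L=V\setminus H$ of *light* agents. For $\alpha\in\Sigma^H$ we use the following notation.

- $F_\alpha=\{\beta\in\Sigma^L:\alpha\cup\beta\in F\}$, and $V_\alpha$ is the set of exposed agents of $F_\alpha$.
- $K_\alpha$ is the set of light agents responsible for $\omega$ in some extension of $\alpha$.
- $\overline K_\alpha$ is the corresponding set for $\neg\omega$.

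*Proof of Theorem 3.* The lower bound is Proposition 1. For the upper bound, call $\omega$ *tracked*, and if $b=2$ call $\neg\omega$ tracked as well. Assume that each tracked outcome has diffusion at most $d$. Fix an integer $t\ge1$. Constants in $O(\cdot)$ depend only on $q$ and $t$, and $d$ is large in terms of these.

**Step 1: choosing $H$.** For each tracked outcome, take the set given by Theorem 2. Under a uniformly random joint plan, the probabilities of responsibility of the agents outside this set sum to less than $2t$. So at most $q^{d-t}$ of them have probability greater than $\Delta q^{-d}$, where $\Delta=2tq^t$. Let $H$ consist of these agents and the sets from Theorem 2. Then $|H|\le4q^{d-t}$.

Let $\Gamma$ be the graph on $L$ that joins two agents if they are responsible for $\omega$ together in some joint plan. The sets $[C]$ for cells $C$ are disjoint and have measure at least $q^{-d}$. A light agent therefore lies in at most $\Delta$ cells, each with fewer than $2t$ light agents. So $\Gamma$ has maximum degree $O(1)$.

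Any two agents $y,z\in K_\alpha$ are at distance at most $2$ in $\Gamma$. To see this, take causes involving $y$ and $z$ that are each compatible with $\alpha$. If they are compatible with each other, then $y$ and $z$ are responsible together. Otherwise they disagree on a light agent, which belongs to both causes.

It follows that $|K_\alpha|=O(1)$. If $b=2$, the same argument for $\neg\omega$ gives $|\overline K_\alpha|=O(1)$.

**Step 2: reducing to a subset of $\Sigma^H$.** For $y\in L$, let
$$e_y=\max\{|R(x)\cap L|:y\in R(x)\}.$$
A minimal repair for $F_\alpha$ at $\beta$ is a minimal repair for $F$ at $\alpha\cup\beta$. Hence $V_\alpha\subseteq K_\alpha$, and Theorem 1 applied to $F_\alpha$ gives
$$\sum_{y\in V_\alpha}q^{-e_y}\le\frac1q. \tag{1}$$

Extend a record attaining $e_y$ to a cell $C_y$. This cell has exactly $e_y$ light agents, including $y$. Choose a minimal repair $S_y\ni y$ of $C_y$. Let $E_y$ be $C_y$ with $S_y\setminus\{y\}$ deleted, and let $D_y$ be the restriction of $E_y$ to $H$. We regard $[D_y]$ as a subset of $\Sigma^H$.

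By Lemma 1(b), $y$ is responsible throughout $[E_y]$. In particular $q^{-|E_y|}\le\Delta q^{-d}$. Since $E_y$ has fewer than $2t$ light agents, we obtain
$$y\in K_\alpha\text{ for all }\alpha\in[D_y],\qquad|D_y|\ge d-O(1). \tag{2}$$

Define $Q_y=\{\alpha\in[D_y]:y\in V_\alpha\}$. We claim that $\mu(Q_y)\ge q^{e_y-d}$.

Let $\alpha\in\Sigma^H$ be compatible with $C_y$, and extend it to some $x\in[C_y]$. Choose $w\in x[S_y]\setminus F$. Resetting $w_y$ to $x_y$ gives a point of $F$, so the restriction of $w$ to $H$ lies in $Q_y\cap\alpha[S_y\cap H]$. The sets $\alpha[S_y\cap H]$ are disjoint for different such $\alpha$. These $\alpha$ have total measure at least $q^{-(d-e_y)}$, which proves the claim.

Put $G=\bigcup_{y\in L}Q_y$. By the claim and (1),
$$|L|q^{-d}\le\sum_{y\in L}q^{-e_y}\mu(Q_y)\le\frac{\mu(G)}q. \tag{3}$$

**Step 3: few lines are bad.** Call a line of $\Sigma^H$ in direction $i$ *bad* if more than $q-b$ of its points lie in $G$ and it meets some $[D_y]$ with $i\in\operatorname{dom}D_y$. We show that, summing over all directions,
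$$\sum_{\ell\text{ bad}}\mu(\ell)=O(1). \tag{4}$$

*Bad lines contained in some $[D_z]$.* For such a line, $[D_y]$ meets $[D_z]$ and $i\in\operatorname{dom}D_y\setminus\operatorname{dom}D_z$. By (2), $y$ and $z$ lie in a common $K_\alpha$, so they are at distance at most $2$ in $\Gamma$. By Theorem 1 there are $O(q^d)$ such ordered pairs.

Fix a pair and let $r=|\operatorname{dom}D_y\setminus\operatorname{dom}D_z|$. There are $r$ possible directions. In each direction the lines are disjoint, and each meets $[D_y]\cap[D_z]$, a set of measure $q^{-r}\mu([D_z])$. The pair therefore contributes at most
$$rq^{1-r}\mu([D_z])\le\mu([D_z])=O(q^{-d}).$$
These lines contribute $O(1)$ in total.

*Bad lines contained in no $[D_z]$.* Such a line $\ell$ meets each $[D_z]$ in at most one point. Let $W_\alpha$ consist of the agents within distance $2$ of $K_\alpha$ in $\Gamma$, together with $\overline K_\alpha$ if $b=2$. Then $|W_\alpha|=O(1)$. We claim that
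$$\text{there are distinct }\alpha,\alpha'\in\ell\text{ and some }z\in W_\alpha\text{ with }\alpha'\in Q_z. \tag{5}$$
Note that at most $b-1\le1$ points of $\ell$ lie outside $G$.

Suppose first that $V_\alpha$ and $V_{\alpha'}$ share an agent $u$, for distinct $\alpha,\alpha'\in\ell$. One of these points lies in $G$, say $\alpha'\in Q_z$. Then $u,z\in K_{\alpha'}$, so they are at distance at most $2$. Since $u\in K_\alpha$, we have $z\in W_\alpha$.

Suppose instead that the sets $V_\gamma$ for $\gamma\in\ell$ are pairwise disjoint. Choose $\alpha'\in\ell$ and $z$ with $\alpha'\in Q_z$, and any other point $\alpha\in\ell$. After each point of $G$, the light agents can produce either outcome. Since at most $b-1$ points of $\ell$ lie outside $G$, some tracked outcome can be produced after every point of $\ell$.

The outcome after $\gamma$ depends only on the plans of $V_\gamma$, and $z\in V_{\alpha'}$. By disjointness, we can therefore choose one $\beta\in\Sigma^L$ such that this tracked outcome holds at $\gamma\cup\beta$ for all $\gamma\in\ell$, and $z$ alone can reverse it at $\alpha'\cup\beta$. At $\alpha\cup\beta$, the coalition $\{i\}$ is not a repair for this outcome, but $\{i,z\}$ is. By Lemma 1(b), $z$ is responsible there, so $z\in W_\alpha$. This proves (5).

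In (5) we have $\alpha\notin[D_z]$, and the direction of $\ell$ is the unique agent on which $\alpha$ and $D_z$ disagree. So the pair $(\alpha,z)$ determines $\ell$. There are $O(q^{|H|})$ such pairs, and each line has measure $q^{1-|H|}$. This completes the proof of (4).

**Step 4: choosing an order.** Order $H$ uniformly at random and apply Lemma 3 to the $D_y$, which are non-empty by (2). Also by (2), a fixed line meets $[D_y]$ for only $O(1)$ agents $y$. For each of these, its direction is first in $\operatorname{dom}D_y$ with probability $O(1/d)$. So each line is leading with probability $O(1/d)$.

By (4), there is an order for which the bad leading lines have total measure $O(1/d)$. Every other leading line has at most $q-b$ points in $G$, and the single points lie outside $G$. Hence $\mu(G)\le1-b/q+O(1/d)$.

With (3), this gives
$$|V|\le4q^{d-t}+\big(q-b+O(1/d)\big)q^{d-2}.$$
Thus $\limsup_{d\to\infty}N_b(d,q)/q^{d-2}\le q-b+4q^{2-t}$. Since $t$ was arbitrary, the theorem follows. ∎

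*Proof of Theorem 4.* The lower bound is Proposition 2. For the upper bound, let $q=2$ and let $F$ have two-sided diffusion at most $d$, with $d$ large. Put $t=\lceil2\log_2d\rceil$, and let $H$ be the union of the sets given by Theorem 2 for $F$ and $\overline F$. Then $|H|\le2^{d+1}/d^2$.

For $y\in L$, now let $e_y$ be the largest number of light agents in a record of either $F$ or $\overline F$ that involves $y$. Then $e_y<2t$.

Fix $\alpha\in\Sigma^H$. Take the records of those extensions of $\alpha$ that lie in $F$, and restrict them to $L$. If two restrictions are compatible, some extension of $\alpha$ contains both original records, and so does its own record. Hence the maximal restrictions are pairwise incompatible. Their domains cover $K_\alpha$, so Lemma 5(a) applies with $a_y=e_y$. Doing the same for $\overline F$ gives
$$\sum_{y\in K_\alpha\cup\overline K_\alpha}2^{-e_y}\le2. \tag{6}$$

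Now fix $y\in L$. Choose a cell $C$ of $F$ or $\overline F$ that involves $y$ and has $e_y$ light agents, and a minimal repair $S\ni y$ of $C$. For every $x\in[C]$, flipping the plans in $S$ reverses the outcome, while flipping those in $S\setminus\{y\}$ does not.

Let $A$ be the restriction of $C$ to $H$, with the plans in $S\cap H$ flipped. Then $|A|\le d-e_y$, and $y\in V_{\alpha'}$ for every $\alpha'\in[A]$.

Let $\alpha$ differ from some $\alpha'\in[A]$ at a single agent $i$. Choose $\beta,\beta'\in\Sigma^L$ that differ only at $y$ and give different outcomes after $\alpha'$. If they also give different outcomes after $\alpha$, then $y$ is responsible at $\alpha\cup\beta$. Otherwise one of them, say $\beta$, gives the same outcome after $\alpha$ and $\alpha'$. At $\alpha\cup\beta$, the coalition $\{i\}$ is then not a repair for that outcome, but $\{i,y\}$ is. So $y$ is again responsible.

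Hence $y\in K_\alpha\cup\overline K_\alpha$ whenever $\alpha$ disagrees with $A$ on at most one agent. Since $(h+1)2^{-h}$ is non-increasing on the non-negative integers, the set of these $\alpha$ has measure
$$(|A|+1)2^{-|A|}\ge(d-e_y+1)2^{e_y-d}\ge(d-2t)2^{e_y-d}.$$

Averaging (6) over $\alpha$ gives $|L|(d-2t)2^{-d}\le2$. Therefore
$$|V|\le\frac{2^{d+1}}{d^2}+\frac{2^{d+1}}{d-2t}=(2+o(1))\frac{2^d}{d}.$$
∎
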